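# Completeness of the balancing principle in supervised learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider *a posteriori* parameter choice for a general regularization scheme in kernel learning, and we ask whether some other learning algorithm can give error guarantees that no balancing principle gives. For bounded outputs and regular spectra, of power type or of logarithmic type, the answer is no. Given an arbitrary algorithm, we run it on outputs that are pure noise and read thresholds off its responses. The resulting balancing rule matches the algorithm up to a constant on all source sets covered by the qualification, at all confidence levels, and in both the prediction norm and the RKHS norm. The classical form of the rule suffices for confidence factors that grow at least like $\sqrt{\log(1/\eta)}$, and one additional check removes this restriction. The thresholds can also be obtained from the observed inputs alone, with some loss in the confidence factor. As an application we determine attainable RKHS-norm rates under a logarithmic effective dimension.

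*Keywords:* supervised learning, balancing principle, effective dimension, complete class

## 1. Introduction

The balancing principle selects a regularization parameter by comparing approximants with one another. It originates in Lepskii [1], and it was developed for ill-posed problems in Mathé and Pereverzev [2] and for learning in De Vito et al. [3]. Lu et al. [4] based its thresholds on the empirical effective dimension and combined comparisons in the empirical norm and the RKHS norm. They also drew attention to effective dimensions of logarithmic growth, and found in simulations that balancing outperforms the cross-validation of Caponnetto and Yao [5].

The analysis was continued in Mücke [6] and in Blanchard et al. [7], where one rule obeys oracle inequalities in both norms. Refined comparisons appear in Li and Werner [8] for inverse problems and in Wang et al. [9] for random features. Each of these studies measures a particular rule against the best *a priori* parameter or against a minimax rate.

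Such results leave open whether balancing is the right kind of procedure. When the smoothness is unknown, accuracy on one source set may have to be paid for on another set, or at another confidence level. Different algorithms then have incomparable guarantees, and cross-validation, aggregation or a Bayesian method might reach a compromise that balancing cannot. We therefore ask:

*Can everything that some algorithm achieves on general source sets also be achieved by a balancing principle?*

Theorems 5.2–5.4 answer this affirmatively, up to constants and for regular spectra. The competing algorithm is arbitrary and may know the marginal distribution. It enters the construction only through its responses to pure noise. If it recovers a signal of a given size at a given spectral scale, then it must occasionally report such a signal when there is none, and a balancing rule may be allowed the same errors. The proof requires an error bound in which the effective dimension $\mathcal N(\lambda)$ of [4, 7] is replaced by the increment $\mathcal N(\lambda)-\mathcal N(2\lambda)$.

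Several ingredients are borrowed. The change of measure is that of Lepskii [1] and Brown and Low [10]. Summable weights come from model selection, see Barron et al. [11]. Spokoiny and Vial [12] tune Lepskii's thresholds under a null model, so as to meet a prescribed bound there. Closest in aim are Birgé [13] and Cai and Low [14], who study the limits of adaptation in Gaussian models and approach them by pairwise tests. We do not know of an earlier result in which a balancing rule dominates an arbitrary competitor.

## 2. Setup, notation and increments of the effective dimension

### 2.1. Setup and notation

Let $\mathcal H$ be a separable RKHS on $X$ with measurable kernel $K$, $K(x,x)\le1$. The data $z=(x,y)$ consist of $n\ge4$ independent pairs drawn from a distribution $\rho$ with marginal $\rho_X$. We assume that $|y_i|\le2$ and that the regression function $f^\dagger$ belongs to $\mathcal H$.

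As in [4], $T$ is the covariance operator, $S_x$ the sampling operator, and $T_x=S_x^*S_x$. Thus $\|f\|_\rho=\|T^{1/2}f\|_{\mathcal H}$ and $\|f\|_{\rho_x}=\|T_x^{1/2}f\|_{\mathcal H}$. The positive eigenvalues of $T\ne0$ are $s_1\ge s_2\ge\dots$, and their sum is at most one. We write $R_\lambda=\lambda(T+\lambda)^{-1}$ and $R_{x,\lambda}=\lambda(T_x+\lambda)^{-1}$, so that
$$R_{x,\lambda}-R_\lambda=\lambda^{-1}R_{x,\lambda}(T-T_x)R_\lambda .\tag{1}$$

### 2.2. Increments of the effective dimension

Let $\mathcal N(\lambda)=\operatorname{Tr}T(T+\lambda)^{-1}$, and put
$$W_\lambda(\sigma)=\frac{\lambda\sigma}{(\sigma+\lambda)(\sigma+2\lambda)},\qquad \mathcal D(\lambda)=\mathcal N(\lambda)-\mathcal N(2\lambda)=\operatorname{Tr}W_\lambda(T).$$
The empirical versions are denoted by $\mathcal N_x$ and $\mathcal D_x$. We have $W_\lambda(T)=R_{2\lambda}-R_\lambda$, and
$$\tfrac12W_\lambda\le W_{\lambda/2}\le2W_\lambda,\qquad \sum_jW_{2^{-j}}\le1,\qquad \frac{\lambda\sigma}{(\sigma+\lambda)^2}\le2W_\lambda(\sigma).\tag{2}$$

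**Assumption 2.1** (regular spectrum). *There is $b>1$ such that*
$$\mathcal D(\lambda)\le b\,\#\{i:\lambda/b<s_i\le\lambda\},\qquad0<\lambda\le1 .$$
*Moreover, either $\mathcal N(\lambda)\le b\,\mathcal D(\lambda)$ on $(0,1]$ (power type), or $\mathcal N(\lambda^2)\le b\,\mathcal N(\lambda)$ on $(0,1]$ (logarithmic type).*

In particular, each interval $(\lambda/b,\lambda]$ contains an eigenvalue. The assumption holds for $s_i\asymp i^{-1/\beta}$ with $0<\beta<1$, and for $s_i\asymp\exp(-ci^\alpha)$ with $0<\alpha\le1$. For $\alpha=1$ the function $\mathcal D$ is bounded, whereas $\mathcal N$ grows logarithmically.

Even then, the increment can be estimated on its own scale. The proof is in the appendix.

**Lemma 2.2.** *Let $n\lambda\ge2$ and $t>0$. For any marginal, each of the inequalities*
$$\mathcal N_x(\lambda)\le2\mathcal N(\lambda)+16t,\qquad \mathcal D_x(\lambda)\le3\mathcal D(\lambda)+16t,\qquad \mathcal D_x(\lambda)\ge\tfrac16\mathcal D(\lambda)-8t$$
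*holds with probability at least $1-e^{-t}$.*

## 3. Regularization, source conditions and balancing rules

### 3.1. Regularization and source conditions

We fix a regularization $g_\lambda$ with residual $r_\lambda(\sigma)=1-\sigma g_\lambda(\sigma)$ and qualification at least $p$, a positive integer. By [4, Def. 3.1 and (8)] there is a constant $\gamma$ with
$$|g_\lambda(\sigma)|\le\frac{\gamma}{\sigma+\lambda},\qquad|r_\lambda(\sigma)|\le\gamma\Big(\frac{\lambda}{\sigma+\lambda}\Big)^p .$$
Examples are ordinary and iterated Tikhonov regularization, Landweber iteration and spectral cut-off. The approximants are $f_z^\lambda=g_\lambda(T_x)S_x^*y$.

Let $\Phi$ consist of the index functions $\varphi$ on $[0,1]$ for which $\varphi(1)=1$ and $\varphi(\sigma)/\sigma^{p-1/2}$ is non-increasing. Operator monotonicity is not required. The source sets are $T_\varphi=\{\varphi(T)v:\|v\|_{\mathcal H}\le1\}$. For $a\ge1$ and $f\in T_\varphi$,
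$$\varphi(\lambda/a)\ge a^{1/2-p}\varphi(\lambda),\qquad\|(T+\lambda)^{1/2}R_\lambda^pf\|_{\mathcal H}\le\sqrt\lambda\,\varphi(\lambda).\tag{3}$$

The symbols $\lesssim$ and $\gtrsim$ hide constants that depend only on $\gamma,p,b$. Put $\Lambda_n=\mathcal N(n^{-1/(2p+1)})+\log n$. Either alternative in Assumption 2.1 gives
$$\mathcal N(\lambda)\lesssim\mathcal D(\lambda)+\Lambda_n,\qquad1/n\le\lambda\le1.\tag{4}$$

An *algorithm* $A$ measurably assigns a function $A(z)$ to the data. Functions outside $\mathcal H$ are allowed and have $\mathcal H$-norm $\infty$. We write confidence levels as $1-\eta=1-e^{-t}$, with $t\ge2$.

**Definition 3.1** (error profile). For $\circ\in\{\mathcal H,\rho\}$, let $e_\circ(A,\varphi,t)$ be the smallest $\varepsilon\in[0,\infty]$ such that
$$\mathbb P\big(\|A(z)-f^\dagger\|_\circ>\varepsilon\big)\le e^{-t}$$
for all distributions with marginal $\rho_X$, outputs bounded by 2, and $f^\dagger\in T_\varphi$.

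### 3.2. Balancing rules

We use the grid $\lambda_j=2^{-j}$, $0\le j\le J=\lfloor\log_2(n/2)\rfloor$, and abbreviate
$$f_j=f_z^{\lambda_j},\qquad\varphi_j=\varphi(\lambda_j),\qquad U_j=n\lambda_j\varphi_j^2 .$$
*Budgets* are numbers $\tau_0,\dots,\tau_J\in[0,\infty]$, which may depend on $x$ but not on $y$, such that
$$\sum_je^{-\tau_j}\le1,\qquad\tau_j\le2\tau_{j+1}.\tag{5}$$
Set $G_j=\mathcal D_x(\lambda_j)+\tau_j$ and $\bar G_j=\mathcal N_x(\lambda_j)+\max_{i\le j}\tau_i$. Then $G_j\le\bar G_j$, and both $G_j/\lambda_j$ and $\bar G_j$ are non-decreasing.

**Definition 3.2** (balancing rule). An index $j$ is *accepted* if
$$\|f_i-f_l\|_{\mathcal H}\le L\sqrt{\frac{G_l}{n\lambda_l}}\quad\text{and}\quad\|f_i-f_l\|_{\rho_x}\le L\sqrt{\frac{\bar G_l}{n}}\qquad\text{for all }j\le i<l\le J.\tag{6}$$
Here $L=6C_1$, with $C_1$ from Proposition 4.1. The rule selects the smallest accepted index $\hat\jmath$.

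As in [4, Sect. 5.2], the selected parameter is the smaller of the two given by the two norms.

We always finish with a safeguard. If the selected approximant has $\mathcal H$-norm above 2, we replace it by a nearest point of the unit ball of $\mathcal H$ in the empirical norm. Since $\|f^\dagger\|_{\mathcal H}\le1$, this at most doubles the $\mathcal H$-error and does not increase the $\rho_x$-error. The final estimator $\hat f$ satisfies $\|\hat f-f^\dagger\|_{\mathcal H}\le3$.

## 4. Error estimates

### 4.1. Probabilistic estimates

The following estimates hold for every marginal. They are proved in the appendix.

**Proposition 4.1.** *Let $f^\dagger\in T_\varphi$, $\varphi\in\Phi$, $t\ge2$, and fix budgets and an index $m$. With probability at least $1-e^{-t}/2$ we have, for all $j$,*
$$\|f_j-f^\dagger\|_{\mathcal H}\le C_1\Big(\varphi_j+\sqrt{\frac{G_j+t}{n\lambda_j}}\Big),\tag{7}$$
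$$\|f_j-f^\dagger\|_{\rho_x}\le C_1\Big(\sqrt{\lambda_j}\,\varphi_j+\sqrt{\frac{\mathcal N_x(\lambda_j)+\min\{\tau_j,\log n\}+t}{n}}\Big),\tag{8}$$
*where $C_1=C_1(\gamma,p)$. On the same event, for all $j$ and all $g\in\mathcal H$,*
$$\mathcal D_x(\lambda_m)\lesssim\mathcal D(\lambda_m)+t,\quad\mathcal N_x(\lambda_j)\lesssim\mathcal N(\lambda_j)+t+\log n,\quad\mathcal D(\lambda_j)\lesssim\mathcal D_x(\lambda_j)+t+\log n,\tag{9}$$
$$\|g\|_\rho^2\lesssim\|g\|_{\rho_x}^2+\frac{t+\log n}{n}\|g\|_{\mathcal H}^2 .\tag{10}$$

These inequalities remain true on that event if the budgets are enlarged.

### 4.2. Error bounds for balancing rules

Define
$$E_{\mathcal H}(m)=\varphi_m+\sqrt{\frac{\mathcal D(\lambda_m)+\tau_m+t}{n\lambda_m}},\qquad E_\rho(m)=\sqrt{\frac{U_m+\mathcal D(\lambda_m)+\max_{i\le m}\tau_i+\Lambda_n+t}{n}},$$
$$F(t)=\max\Big\{\sqrt{t/(n\lambda_l)}:\ \tau_l<t\Big\},\qquad\max\emptyset=0 .$$
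The term $F(t)$ accounts for comparisons that fail because of noise alone.

**Proposition 4.2.** *Let Assumption 2.1 hold. On the event of Proposition 4.1 the following is true.*

1. *Every accepted $j\le m$ satisfies $\|f_j-f^\dagger\|_{\mathcal H}\lesssim E_{\mathcal H}(m)$ and $\|f_j-f^\dagger\|_{\rho_x}\lesssim E_\rho(m)$.*
2. *If $\hat\jmath>m$, then there is $l\ge\hat\jmath$ with*
$$G_l<\max\{t,\,2n\lambda_l\varphi_m^2\}.\tag{11}$$
*For $m<j\le\hat\jmath$ we then have $\|f_j-f^\dagger\|_{\mathcal H}\lesssim\varphi_m+F(t)$ and $\|f_j-f^\dagger\|_{\rho_x}\lesssim E_\rho(m)$.*

*Proof.* For Item 1, compare $f_j$ with $f_m$ by (6), and bound the errors of $f_m$ by (7)–(9) and (4).

For Item 2, one comparison in (6) must fail with $i=\hat\jmath-1\ge m$ and some $l\ge\hat\jmath$. If it is the first, then (7) and the monotonicity of $G_j/\lambda_j$ give
$$6\sqrt{G_l}<2\big(\sqrt{n\lambda_l}\,\varphi_m+\sqrt{G_l}+\sqrt t\big),$$
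which implies (11). If it is the second, then (8) gives $\bar G_l<\max\{t,n\lambda_i\varphi_m^2\}$ in the same way. As $G_{\hat\jmath}\le\bar G_l$ and $\lambda_i=2\lambda_{\hat\jmath}$, inequality (11) then holds at the index $\hat\jmath$.

Let $m<j\le\hat\jmath$, and take $l$ from (11). By (7), the $\mathcal H$-error of $f_j$ is at most $C_1(\varphi_m+\sqrt{(G_l+t)/(n\lambda_l)})$. If the maximum in (11) is $t$, then $\tau_l<t$ and this is $\lesssim\varphi_m+F(t)$. Otherwise it is $\lesssim\varphi_m$.

Finally, (9), (4) and (11) yield
$$\mathcal N_x(\lambda_j)\le\mathcal N_x(\lambda_l)\lesssim\mathcal D_x(\lambda_l)+\Lambda_n+t\lesssim U_m+\Lambda_n+t,$$
and (8) gives the bound in the empirical norm. □

The safeguard and (10) turn this into the following statement.

**Corollary 4.3.** *For each $m$, with probability at least $1-e^{-t}/2$,*
$$\|\hat f-f^\dagger\|_{\mathcal H}\lesssim E_{\mathcal H}(m)+F(t),\qquad\|\hat f-f^\dagger\|_\rho\lesssim E_\rho(m).$$

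Assumption 2.1 was not used for the first bound. For example, the budgets $\tau_j=t+2\log(j+1)$ give $F(t)=0$. The stochastic term is then of order $\sqrt{(\mathcal D(\lambda)+\log\log(e/\lambda)+t)/(n\lambda)}$. The corresponding term in [7] contains $\mathcal N(\lambda)$ and is multiplied by a power of $t+\log\log n$.

### 4.3. Lower bounds for arbitrary algorithms

For $\|f\|_{\mathcal H}\le1$, let $\mathbb P_f$ be the law of the data when $y_i\in\{-2,2\}$ and the regression function is $f$. Under $\mathbb P_0$ the outputs are independent symmetric noise. The next bounds follow by standard testing arguments, given in the appendix.

**Proposition 4.4.** *Under Assumption 2.1, for every algorithm $A$, $\varphi\in\Phi$, $t\ge2$ and $0<\lambda\le1$,*
$$\min\Big\{e_{\mathcal H}(A,\varphi,t),\frac{e_\rho(A,\varphi,t)}{\sqrt\lambda}\Big\}\gtrsim\min\Big\{\varphi(\lambda),\sqrt{\frac{\mathcal D(\lambda)+t}{n\lambda}}\Big\},\qquad e_\rho(A,\varphi,t)\gtrsim\sqrt{\frac{\Lambda_n}{n}} .$$

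## 5. Choice of the thresholds

### 5.1. Calibration by pure noise

Fix an algorithm $A$ and a lowest level of interest $t_0\ge2$. Let $h=A(z)$ with $z\sim\mathbb P_0$. We record how large $h$ is and where it lies in the spectrum:
$$v_j=\min\big\{v\in\mathbb N:\ v\ge t_0,\ \ \mathbb P_0(n\lambda_j\|h\|_{\mathcal H}^2\ge v)>e^{-v}\big\},\qquad\omega_j=\mathbb E_0\frac{\langle W_{\lambda_j}(T_x)h,h\rangle_{\mathcal H}}{\|h\|_{\mathcal H}^2}.\tag{12}$$
Here $\min\emptyset=\infty$, and the quotient is zero if $h=0$ or $h\notin\mathcal H$. The *budgets of $A$* are
$$\tau_j=v_j+\ell_j,\qquad\ell_j=\log\frac{2}{\omega_j+1/n}.\tag{13}$$

By (2) we have $\sum_je^{-\ell_j}\le1$ and $\ell_j\le\ell_{j+1}+\log2$. The $v_j$ are non-decreasing and at least 2, so (5) holds. Also $0\le\ell_j\le\log(2n)$.

We refer to (12) as *marginal calibration*. In *design calibration*, the probability and the expectation in (12) are taken conditionally on the observed $x$. They are then averages over $y\in\{-2,2\}^n$ and do not involve $\rho_X$.

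Let $q(v)$ be the smallest $a$ with $\mathbb P_0(\|h\|_{\mathcal H}>a)\le e^{-v}$. Since $0\in T_\varphi$, we have, with marginal calibration and $v_j<\infty$,
$$q(v)\le e_{\mathcal H}(A,\varphi,v),\qquad q(v_j)\ge\sqrt{v_j/(n\lambda_j)}.\tag{14}$$

The central fact is that an algorithm has a small budget at every scale at which it is accurate.

**Lemma 5.1.** *Under Assumption 2.1 there is $c_0=c_0(\gamma,p,b)>0$ with the following property. Let $t\ge t_0$, and suppose that*
$$e_{\mathcal H}(A,\varphi,t)\le c_0\varphi_m\qquad\text{or}\qquad e_\rho(A,\varphi,t)\le c_0\sqrt{\lambda_m}\,\varphi_m .\tag{15}$$
*Then $m<J$, $U_m\ge t$, $\mathcal D(\lambda_m)\lesssim U_m$ and $q(U_m)\gtrsim\varphi_m$. Marginal calibration gives $\tau_m\lesssim U_m$, and in the second case of (15) also $\Lambda_n+\max_{i\le m}\tau_i\lesssim U_m$. For design calibration these bounds on the budgets hold outside a set of $x$ of probability at most $3e^{-t}$.*

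*Proof.* Write $\lambda=\lambda_m$. For small $c_0$, Proposition 4.4 gives $\mathcal D(\lambda)+t\lesssim c_0^2U_m$, and in the second case $\Lambda_n\lesssim U_m$. So $U_m/t$ exceeds any prescribed constant once $c_0$ is small enough. In particular $m<J$, because $U_J<4$.

Choose an eigenfunction $\psi$ of $T$ with $\|\psi\|_{\mathcal H}=1$ and eigenvalue $s\in(\lambda/b,\lambda]$. Put
$$u=b^{-p}\varphi_m,\qquad f=u\psi,\qquad V=n\lambda u^2=b^{-2p}U_m,\qquad\delta=\frac1{72b}.$$
Then $f\in T_\varphi$ by (3). Let $E$ be the event $\|A(z)-f\|_{\mathcal H}\le\delta u$ in the first case, and $\|A(z)-f\|_\rho\le\delta u\sqrt s$ in the second. For small $c_0$ we have $\mathbb P_f(E)\ge1-e^{-t}$. In both cases $\|A(z)\|_{\mathcal H}\ge(1-\delta)u$ on $E$. In the second case this follows from $\langle g,\psi\rangle_\rho=s\langle g,\psi\rangle_{\mathcal H}$ for $g\in\mathcal H$.

Call $x$ good if
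$$\mathbb P_f(E\mid x)\ge\tfrac12\qquad\text{and}\qquad\|(T-T_x)\psi\|_{\mathcal H}\le\delta\lambda .$$
By Markov's inequality the first condition fails with probability at most $2e^{-t}$. For the second, apply the Bernstein inequality (A.1) to the vectors $\psi(x_i)K_{x_i}$, which have norm at most 1 and second moment at most $\lambda$. Since $n\lambda/t\ge U_m/t$ is large, it fails with probability at most $e^{-t}$.

For good $x$ we have $\|\psi\|_{\rho_x}^2\le2\lambda$. The conditional likelihood ratio of $\mathbb P_f$ to $\mathbb P_0$ is $\prod_i(1+y_if(x_i)/4)$. Its second moment under $\mathbb P_0$ is $\prod_i(1+f(x_i)^2/4)\le e^{V/2}$. The Cauchy–Schwarz inequality and $3e^{-t}<1/2$ therefore give
$$\mathbb P_0(E\mid x)\ge\tfrac14e^{-V/2}\quad\text{for good }x,\qquad\mathbb P_0(E,\ x\text{ good})\ge\tfrac18e^{-V/2}.\tag{16}$$

Take $v=\lfloor3V/4\rfloor$. As $V/t$ is large, we have $v\ge t_0$ and $e^{-v}<e^{-V/2}/8$. Also $v\le(1-\delta)^2V$. Hence $v_m\le v\le U_m$, for marginal calibration and for design calibration at good $x$. Likewise $q(U_m)\ge q(v)\ge(1-\delta)u$.

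In the second case the proof is complete, since $\ell_i\le\log(2n)\lesssim\Lambda_n$ and the $v_i$ are non-decreasing.

In the first case it remains to bound $\ell_m$. For good $x$, identity (1) at $\lambda$ and at $2\lambda$ gives
$$\langle W_\lambda(T_x)\psi,\psi\rangle_{\mathcal H}\ge W_\lambda(s)-2\delta\ge\frac1{6b}-2\delta .$$
On $E$ the unit vector $A(z)/\|A(z)\|_{\mathcal H}$ is within $2\delta$ of $\psi$. The quotient in (12) is then at least $1/(6b)-6\delta=1/(12b)$. By (16), $\omega_m\ge e^{-V/2}/(96b)$, and so $\ell_m\lesssim U_m$. □

### 5.2. Completeness

**Theorem 5.2.** *Let Assumption 2.1 hold, and let $A$ be any algorithm. Let $B$ be the balancing rule with the marginally calibrated budgets (13). Then, for all $\varphi\in\Phi$ and $t\ge t_0$,*
$$e_\rho(B,\varphi,t)\lesssim e_\rho(A,\varphi,t),\qquad e_{\mathcal H}(B,\varphi,t)\lesssim\sup_{t_0\le v\le t}\sqrt{t/v}\;e_{\mathcal H}(A,\varphi,v).$$
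*In particular, let $w(t)/\sqrt t$ be non-decreasing. If $A$ obeys a bound $e_\circ(A,\varphi,t)\le\varepsilon\,w(t)$ for $t\ge t_0$, in either norm, then $B$ obeys the same bound up to a constant.*

This covers the usual factors $\log^k(1/\eta)$ with $k\ge1/2$, including those of [4]. It also covers guarantees at the single level $t_0$. One rule $B$ inherits all such bounds at once.

*Proof.* Fix $\varphi$, $t$ and one of the norms. Let $m$ be the largest index that satisfies the corresponding inequality in (15). If there is none, then $e_\circ(A,\varphi,t)>c_0$, while the error of $B$ never exceeds 3. Otherwise $m<J$, so maximality and (3) give
$$\varphi_m\lesssim e_{\mathcal H}(A,\varphi,t),\qquad\text{respectively}\qquad\sqrt{\lambda_m}\,\varphi_m\lesssim e_\rho(A,\varphi,t).\tag{17}$$

Lemma 5.1 yields $E_{\mathcal H}(m)\lesssim\varphi_m$, respectively $E_\rho(m)\lesssim\sqrt{\lambda_m}\varphi_m$. By Corollary 4.3 only $F(t)$ remains to be bounded. If $\tau_l<t$, then $t_0\le v_l<t$, and (14) gives
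$$\sqrt{t/(n\lambda_l)}\le\sqrt{t/v_l}\;e_{\mathcal H}(A,\varphi,v_l).\qquad\square$$

The factor $\sqrt{t/v}$ arises because a threshold rule keeps a large fluctuation once it has been detected, whereas $A$ might discard it. One more check removes this factor.

Use marginal calibration with $t_0=2$. For real $v\ge2$, *level $v$* refers to the budgets $\ell_j+v$, and $k(v)$ denotes the smallest index accepted at that level. Let $\nu_i$ be the lowest level at which $i$ is accepted. Select
$$\hat k=\max\big\{k\le k(2):\ \|f_k-f_i\|_{\mathcal H}\le L'q(\nu_i)\ \text{ for all }i<k\big\},\tag{18}$$
where $L'=L'(\gamma,p,b)$ is sufficiently large. Thus the rule may move away from $f_i$ only about as far as $A$ moves under noise that is as rare as the evidence against $f_i$.

**Theorem 5.3.** *Let Assumption 2.1 hold, let $A$ be any algorithm, and let $B'$ be the rule (18), followed by the safeguard. Then*
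$$e_\circ(B',\varphi,t)\lesssim e_\circ(A,\varphi,t)\qquad\text{for all }\varphi\in\Phi,\ t\ge2,\ \circ\in\{\mathcal H,\rho\}.$$

*Proof.* Choose $m$ as in the previous proof. We work on the event of Proposition 4.1 for level 2, on which Proposition 4.2 applies at every level. Lemma 5.1, (9) and monotonicity give
$$\frac{\mathcal D_x(\lambda_j)+\ell_j+t}{n\lambda_j}\lesssim\varphi_m^2,\qquad j\le m .$$
Hence $\|f_j-f^\dagger\|_{\mathcal H}\lesssim\varphi_j$ for $j\le m$. Moreover, for $i,r\le m$,
$$i\text{ is accepted at level }U_r\quad\Longrightarrow\quad\|f_i-f^\dagger\|_{\mathcal H}\lesssim\varphi_r .\tag{19}$$
This is immediate if $i\ge r$, and it follows by comparison with $f_r$ if $i<r$.

We first show that $k=k(U_m)$ passes the check in (18). Since $U_m\ge t$, inequality (11) cannot hold at level $U_m$ with $l>m$. So $k\le m$, and $\|f_k-f^\dagger\|_{\mathcal H}\lesssim\varphi_m$ by (19).

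Let $i<k$, so that $\nu_i>U_m$. Let $r\le m$ be the smallest index with $U_r\le\nu_i$. If $r\ge1$, then $i$ is accepted at level $U_{r-1}$, and (19) and (3) give $\|f_i-f^\dagger\|_{\mathcal H}\lesssim\varphi_r$. For $r=0$ this bound holds because $\varphi_i\le\varphi_0$. Condition (15) also holds at $r$, so Lemma 5.1 gives
$$\|f_k-f_i\|_{\mathcal H}\lesssim\varphi_r\lesssim q(U_r)\le q(\nu_i).$$
For large $L'$ we conclude that $k(U_m)\le\hat k\le k(2)$.

If $\hat k\le m$, Proposition 4.2(1) at level $U_m$ bounds the error by a multiple of the left side of (17). Let now $\hat k>m$. For the prediction norm, Proposition 4.2(2) at level 2 does the same.

For the $\mathcal H$-norm put $j=\max\{m,k(t)\}$. At level $t$ we have $F(t)=0$, so all of $f_m,\dots,f_j$ have error $\lesssim\varphi_m$. This settles the case $\hat k\le j$. If $\hat k>j$, then $\nu_j\le t$, and (18) and (14) give
$$\|f_{\hat k}-f_j\|_{\mathcal H}\le L'q(t)\le L'e_{\mathcal H}(A,\varphi,t).$$
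The safeguard, (10) and (17) complete the proof. □

### 5.3. Unknown marginal distribution

Design calibration produces a single rule for all regular marginals.

**Theorem 5.4.** *Let $A$ be any algorithm, and let $B''$ be the rule of Definition 3.2 with the design-calibrated budgets (13). This rule depends neither on $\rho_X$ nor on $b$. For every marginal that obeys Assumption 2.1, all $\varphi\in\Phi$ and all $t\ge t_0$,*
$$e_\rho(B'',\varphi,t)\lesssim e_\rho(A,\varphi,3t),\qquad e_{\mathcal H}(B'',\varphi,t)\lesssim\sqrt{t/t_0}\;e_{\mathcal H}(A,\varphi,3t).$$

*Proof.* Choose $m$ as in the proof of Theorem 5.2, with $3t$ in place of $t$. The bounds on $E_{\mathcal H}(m)$ and $E_\rho(m)$ then hold outside a set of $x$ of probability at most $3e^{-3t}$.

Let $\varepsilon=e_{\mathcal H}(A,\varphi,3t)$. By Markov's inequality, $\mathbb P_0(\|h\|_{\mathcal H}>\varepsilon\mid x)\le e^{-t}$ outside a set of probability $e^{-2t}$. For the remaining $x$, the inequality $\tau_l<t$ and (12) force $v_l/(n\lambda_l)\le\varepsilon^2$. Thus $F(t)\le\sqrt{t/t_0}\,\varepsilon$. Since $3e^{-3t}+e^{-2t}\le e^{-t}/2$, Corollary 4.3 gives the claim. □

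**Remark 5.5.** Taking cross-validation for $A$ gives a theoretical counterpart to the numerical comparison in [4, Sect. 6]. In all three theorems $A$ never sees the observed outputs. The comparison concerns worst-case errors over source sets, up to constants. We claim nothing for other classes of targets, such as sparse ones, or about the cost of evaluating (12).

## 6. Rates under a logarithmic effective dimension

Let $s_i\asymp e^{-ci}$. Consider $\varphi^{(r)}(\lambda)=\lambda^{r-1/2}$ for $r\in[r_0,r_1]$, where $1/2<r_0<r_1\le p$, and rates
$$\varepsilon_r=(a_n/n)^{\theta(r)},\qquad\theta(r)=\frac{2r-1}{4r},\qquad1\le a_n\le\sqrt n .$$
The RKHS bound of [4, Cor. 5.2] has $a_n=\log n$. Its optimality is not settled there, and the sharp results of Blanchard and Mücke [15] exclude exponential decay.

Let $w:[2,\infty)\to[1,\infty]$ have $w(2)<\infty$, with $w(t)/\sqrt t$ non-decreasing. Put $\Delta=\theta(r_1)-\theta(r_0)$. In this section constants may depend on everything except $n$, $r$ and $t$, and $n$ is large.

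**Corollary 6.1.** *Algorithms $A_n$ with $e_{\mathcal H}(A_n,\varphi^{(r)},t)\lesssim\varepsilon_rw(t)$ for all $r\in[r_0,r_1]$ and $t\ge2$ exist if and only if, for some constant $C\ge2$,*
$$Ca_n\ge\log\log n\qquad\text{and}\qquad C\,w(Ca_n)\ge(n/a_n)^\Delta .$$

*Proof.* Suppose that $A_n$ exists, and take its budgets with $t_0=2$. For each $r$, condition (15) holds at $t=2$ with an index $m(r)$ such that $\lambda_{m(r)}\asymp(a_n/n)^{1/(2r)}$. Lemma 5.1 gives $\tau_{m(r)}\le Ca_n$. The indices $m(r)$ take $\gtrsim\log n$ distinct values, so (5) yields the first condition.

With $m=m(r_0)$, (14) gives $\sqrt{v_m/(n\lambda_m)}\lesssim\varepsilon_{r_1}w(v_m)$. Multiplication by $\sqrt{Ca_n/v_m}\ge1$ yields $\varepsilon_{r_0}\lesssim\varepsilon_{r_1}w(Ca_n)$, which is the second condition.

Conversely, let $m(r)=\lfloor\log_2(n/a_n)/(2r)\rfloor$. Take $\tau_j=2Ca_n$ for $j\le m(r_0)$, and $\tau_j=\infty$ otherwise. The first condition ensures (5). Recall that $\mathcal D$ is bounded. For $t\le2Ca_n$ we have $F(t)=0$ and $E_{\mathcal H}(m(r))\lesssim\varepsilon_r$. For larger $t$,
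$$E_{\mathcal H}(m(r))+F(t)\lesssim\sqrt{t/a_n}\,\varepsilon_{r_0}\lesssim\sqrt{t/a_n}\,w(Ca_n)\,\varepsilon_{r_1}\lesssim w(t)\,\varepsilon_r .$$
Now apply Corollary 4.3. □

If $r$ is known, let $m=\lfloor\log_2(n)/(2r)\rfloor$. The budgets $\tau_j=2+m-j$ for $j\le m$, and $\tau_j=\infty$ otherwise, give $a_n=1$, which is optimal by Proposition 4.4. We obtain the following optimal orders.

| Requirement | Optimal $a_n$ |
|---|---|
| $r$ known | $1$ |
| $r$ unknown, fixed confidence | $\log\log n$ |
| $r$ unknown, factor $1/\eta$ for all $\eta$ | $\log n$ |
| $r$ unknown, factor $\log^2(1/\eta)$ for all $\eta$ | $n^{\Delta/(2+\Delta)}$ |

By the last row, the RKHS bound of [4, Thm. 5.4] requires thresholds that depend on $\eta$ for such spectra. In Gaussian models, a logarithmic cost of adaptation for severely ill-posed problems was found by Tsybakov [16]. The influence of the performance measure on adaptation was studied for linear functionals by Cai and Low [17].

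## 7. Appendix

We use four published inequalities.

**Bernstein inequality** (Smale and Zhou [18, Lem. 2]). Let $\xi_i$ be i.i.d. in a Hilbert space, with $\|\xi_i\|\le M$ and $\mathbb E\|\xi_i\|^2\le\sigma^2$. With probability at least $1-\eta$,
$$\Big\|\frac1n\sum_i\xi_i-\mathbb E\xi_1\Big\|\le\frac{2M\log(2/\eta)}{n}+\sqrt{\frac{2\sigma^2\log(2/\eta)}{n}}.\tag{A.1}$$

**Quadratic forms** (a consequence of Hsu et al. [19, Thm. 2.1]). Let $\zeta\in\mathbb R^n$ have independent centered coordinates, each in an interval of length 4, and let $Q$ be a linear map. With probability at least $1-e^{-v}$,
$$\|Q\zeta\|^2\le8\operatorname{Tr}(QQ^*)+12\|QQ^*\|\,v.\tag{A.2}$$

**Comparison of norms** (Rudi et al. [20, Lem. 3.6]). Let $\mu=9\log(n/\eta)/n$. With probability at least $1-\eta$,
$$T\le2(T_x+\mu).\tag{A.3}$$
The lemma is stated for $\mu\le\|T\|$, and the other case is trivial.

**Entropy inequality** (Boucheron et al. [21, Thm. 6.6]). Let $Z$ be a bounded function of independent variables, and let $Z_i$ be any function not depending on the $i$-th variable. Put $\phi(u)=e^u-u-1$. For all real $\alpha$,
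$$\alpha\,\mathbb E[Ze^{\alpha Z}]-\mathbb Ee^{\alpha Z}\log\mathbb Ee^{\alpha Z}\le\sum_i\mathbb E\big[e^{\alpha Z}\phi(-\alpha(Z-Z_i))\big].\tag{A.4}$$

*Proof of Lemma 2.2.* Let $S=nT_x$ and $S_i=S-K_{x_i}\otimes K_{x_i}$. Concavity gives $\mathbb E\mathcal N_x(\lambda)\le\mathcal N(\lambda)$. Since $S\le S_i+I$,
$$\mathcal N_x(\lambda)\ge\sum_i\langle K_{x_i},(S_i+n\lambda+1)^{-1}K_{x_i}\rangle .$$
Independence and operator convexity of the inverse yield $\mathbb E\mathcal N_x(\lambda)\ge\mathcal N(\lambda+1/n)$. As $1/n\le\lambda/2$, it follows that
$$\tfrac13\mathcal D(\lambda)\le\mathcal N(\tfrac32\lambda)-\mathcal N(2\lambda)\le\mathbb E\mathcal D_x(\lambda)\le\mathcal N(\lambda)-\mathcal N(\tfrac52\lambda)\le\tfrac32\mathcal D(\lambda).$$

For $a\in\{n\lambda,2n\lambda\}$, replacing $S$ by $S_i$ decreases $\operatorname{Tr}S(S+a)^{-1}$ by
$$\frac{a\|(S+a)^{-1}K_{x_i}\|^2}{1-\langle K_{x_i},(S+a)^{-1}K_{x_i}\rangle}\le2a\|(S+a)^{-1}K_{x_i}\|^2\le1 .$$
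These decrements sum to at most $2a\operatorname{Tr}S(S+a)^{-2}\le4\mathcal D_x(\lambda)$. So both $Z=\mathcal N_x(\lambda)$ and $Z=\mathcal D_x(\lambda)$ satisfy $|Z-Z_i|\le1$ and $\sum_i(Z-Z_i)^2\le8Z$, where $Z_i$ is computed from $S_i$.

Let $\Gamma(\alpha)=\log\mathbb Ee^{\alpha Z}$. Since $\phi(u)\le u^2$ on $[-1,1]$, (A.4) gives $(\Gamma(\alpha)/\alpha)'\le8\Gamma'(\alpha)$ for $0<|\alpha|\le1$. Integration yields $\Gamma(1/16)\le\mathbb EZ/8$ and $\Gamma(-1/8)\le-\mathbb EZ/16$. By Markov's inequality, each of the events $Z>2\mathbb EZ+16t$ and $Z<\mathbb EZ/2-8t$ has probability at most $e^{-t}$. □

*Proof of Proposition 4.1.* Since $t\ge2$, dividing a failure probability by a fixed number only changes constants. Lemma 2.2 gives (9), with a union bound over the $J+1\le n$ indices for its last two parts. Inequality (A.3) gives (10).

For (7) and (8), write $\zeta_i=y_i-f^\dagger(x_i)$ and
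$$f_z^\lambda-f^\dagger=-r_\lambda(T_x)f^\dagger+g_\lambda(T_x)S_x^*\zeta .$$

We treat the second term conditionally on $x$. The map $Q\zeta=g_\lambda(T_x)S_x^*\zeta$ on Euclidean $\mathbb R^n$ has $QQ^*=g_\lambda(T_x)^2T_x/n$. By (2), its trace is at most $2\gamma^2\mathcal D_x(\lambda)/(n\lambda)$, and its norm is at most $\gamma^2/(n\lambda)$. For $T_x^{1/2}Q$ the corresponding bounds are $\gamma^2\mathcal N_x(\lambda)/n$ and $\gamma^2/n$. Apply (A.2) at $\lambda_j$ with $v=\min\{\tau_j,\log n\}+t+4$. A union bound is possible because $\sum_je^{-\min\{\tau_j,\log n\}}\le2$.

For the first term it suffices to show that, for all $\lambda=\lambda_j$,
$$\|(T_x+\lambda)^{1/2}R_{x,\lambda}^pf^\dagger\|_{\mathcal H}\lesssim\sqrt\lambda\,\varphi(\lambda)+\sqrt{t/n}.\tag{A.5}$$
The left side is at most $\sqrt\lambda$, so only indices with $n\lambda_j\ge t$ need attention. For these $j$ and $1\le k\le p$, consider the vector
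$$\xi_i=\big(\lambda_j^{-1/2}(R_{\lambda_j}^kf^\dagger)(x_i)\,K_{x_i}\big)_{j,k}$$
in a direct sum of copies of $\mathcal H$. We have $\|\xi_i\|^2\le p\sum_j\lambda_j^{-1}\le2pn/t$. By (2),
$$\mathbb E\|\xi_i\|^2\le2p\sum_j\langle W_{\lambda_j}(T)f^\dagger,f^\dagger\rangle\le2p .$$
One application of (A.1) therefore gives, for all these $j$ and $k$ together,
$$\|(T-T_x)R_{\lambda_j}^kf^\dagger\|_{\mathcal H}\lesssim\sqrt{\lambda_jt/n}.\tag{A.6}$$

By (1),
$$R_{x,\lambda}^p-R_\lambda^p=\lambda^{-1}\sum_{k=1}^pR_{x,\lambda}^{p-k+1}(T-T_x)R_\lambda^k .$$
Since $\|(T_x+\lambda)^{1/2}R_{x,\lambda}\|\le\sqrt\lambda$, this difference contributes $\lesssim\sqrt{t/n}$ to (A.5). For $g=R_\lambda^pf^\dagger$, (3) and (A.6) give
$$\|(T_x+\lambda)^{1/2}g\|_{\mathcal H}^2=\|(T+\lambda)^{1/2}g\|_{\mathcal H}^2+\langle(T_x-T)g,g\rangle\lesssim\lambda\varphi(\lambda)^2+\sqrt{\lambda t/n}\,\varphi(\lambda).$$
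This proves (A.5). □

*Proof of Proposition 4.4.* Bounding the Kullback–Leibler divergence of each observation by its $\chi^2$-divergence gives $\mathrm{KL}(\mathbb P_f,\mathbb P_g)\le n\|f-g\|_\rho^2/3$.

Take $d$ eigenfunctions $\psi_1,\dots,\psi_d$, orthonormal in $L_2(\rho_X)$, with eigenvalues above $\lambda/b$. Let $\Pi$ be the orthogonal projection onto their span. By (3), each element of the span with $\rho$-norm at most $a=b^{-p}\sqrt\lambda\,\varphi(\lambda)$ lies in $T_\varphi$.

Consider the functions $\delta\sum_i\pm\psi_i$ with $\delta^2=\min\{a^2/d,1/(3n)\}$. By Pinsker's inequality, neighboring sign patterns give laws at total variation distance at most $1/2$. Under the uniform prior, each coefficient of $\Pi A(z)$ thus has the wrong sign with probability at least $1/4$. At least $d/8$ signs are then wrong with probability at least $1/7>e^{-2}$. Hence, for one of these functions $f$,
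$$\mathbb P_f\Big(\|\Pi(A(z)-f)\|_\rho\ge\delta\sqrt{d/8}\Big)>e^{-t}.\tag{A.7}$$

Next consider the pair $\pm\delta\psi_1$ with $\delta^2=\min\{a^2,t/(5n)\}$. Any test between them has maximal error probability at least $e^{-\mathrm{KL}}/4>e^{-t}$, see Tsybakov [22, Thm. 2.2]. So (A.7) also holds with this $\delta$ in place of $\delta\sqrt{d/8}$.

Choose all eigenvalues in $(\lambda/b,\lambda]$. Then $d\ge\mathcal D(\lambda)/b$, and $\|\Pi g\|_\rho\le\min\{\|g\|_\rho,\sqrt\lambda\|g\|_{\mathcal H}\}$. This proves the first assertion.

For the second, take $\lambda=n^{-1/(2p+1)}$ and all eigenvalues above $\lambda/b$. Then $d\le b/\lambda$ and $\varphi(\lambda)\ge\lambda^{p-1/2}$, so $a^2/d\gtrsim1/n$. By (A.7), $e_\rho(A,\varphi,t)^2\gtrsim d/n$.

Each interval $(\sigma/b,\sigma]$ with $\sigma\le1$ contains an eigenvalue, whence $d\gtrsim\log n$. Finally, by Assumption 2.1,
$$\mathcal N(\lambda)\le1+\sum_{k\ge0:\,2^k\lambda\le1}\mathcal D(2^k\lambda)\le1+b(1+\log_2b)\,d .$$
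Thus $d\gtrsim\Lambda_n$. □
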